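# Finite Travel and Escape to Infinity in Output Feedback Consensus of Nonlinear Negative-Imaginary Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether nonlinear integrators that reach consensus under output strictly negative-imaginary (OSNI) edge controllers also converge to a point. The plants are negative-imaginary (NI) with zero storage, and the graph is undirected and connected. Suppose that the controllers are smooth, with Hurwitz linearizations and edge storage functions having positive definite Hessians. We show that the total distance travelled near consensus is then at most proportional to the initial disagreement and controller state. For scalar outputs, the constant does not depend on the plants. For vector outputs, we need an angle condition, which cannot be omitted. With degenerate controllers, the outputs can agree while escaping to infinity. For $N$ scalar integrators whose input nonlinearities have odd leading orders $p_1\ge\dots\ge p_N$, some Lipschitz controllers satisfying the known consensus conditions produce such a solution if and only if $N\ge3$ and $1<p_1=p_2<2p_3$. For all other orders, every solution under such controllers converges.

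## I. INTRODUCTION

Negative-imaginary (NI) systems theory [1] deals with systems that, like a structure with colocated force input and position output, are dissipative with respect to the input and the output velocity. Poles at the origin were incorporated in [2], nonlinear systems in [3], and consensus of linear NI agents was treated in [4]. Shi, Petersen and Vladimirov [5] admitted nonlinear free body motion by allowing semidefinite storage functions. They proved that output strictly negative-imaginary (OSNI) controllers on the edges of a graph drive the differences between the plant outputs to zero. Their example consists of cubic integrators $\dot y_i=\mu_iu_i^3$, whose storage functions vanish identically.

The common limit trajectory is left undetermined in [5]. A plant with zero storage stops when its input is removed, and the controllers hold only a finite amount of energy. One therefore expects the limit trajectory to be a constant. However, the closed-loop storage function does not see a common translation of the outputs, and nonlinear integrators generally conserve no average. Can such a network propel itself over an infinite distance?

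For static couplings, convergence of the agreement value is usually obtained from a conserved quantity [6] or from monotonicity of extreme outputs [7]–[9]. These results cover sign-preserving nonlinearities [8] and heterogeneous monotone actuators [9]. Drift occurs in those two papers because of discontinuities and offsets, respectively. Dynamic controllers can push the outputs out of their convex hull, so that argument is unavailable here. The passivity result in [10] allows dynamic couplings, but its plants have a steady state for every constant input, which excludes integrators.

In this work, we give two answers. Theorem 1 concerns smooth nondegenerate controllers and arbitrary scalar plants with zero storage, or vector plants that satisfy an angle condition. It bounds the length of the output trajectories uniformly over all such plants, with no monotonicity assumption and no upper or lower bound on their gains. The bound is local for nonlinear controllers and global for linear ones with quadratic storage. Theorem 2 allows degenerate controllers and concerns scalar integrators of finite order. It determines exactly which collections of these plants can escape to infinity. The answer does not depend on the connected graph, and the cubic integrators of [5] are among those that can escape.

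Several earlier ideas are used. Lyapunov functions that bound arc length are due to Bhat and Bernstein [11]. Estimating length by a power of the energy under an angle condition is Łojasiewicz's argument; see [12]. That argument does not apply directly, since the angle condition holds for each plant but can fail for the network. The closest uniform length bounds that we know concern linear iterations [13], [14]. Our induction over subsets is in the spirit of [14], but must also handle nonlinear controllers that dissipate energy only through part of their state. The escape mechanism is frictional crawling by periodic changes of shape [15], [16]. Here the shape changes must be generated by dissipative edge controllers from a finite energy supply, and this constraint produces the condition on the orders.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $A^+$ is the pseudoinverse of $A$, and $\mathbf 1$ is a vector of ones. A signal without a node or edge index is the corresponding stacked vector. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Odd roots are real. Solutions are locally absolutely continuous, and differential inequalities hold almost everywhere (a.e.).

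*Graph Theory Preliminaries:* Throughout, the graph is fixed, undirected and connected, with $N\ge2$ nodes and $l$ edges. Let $\mathcal Q\in\mathbb R^{l\times N}$ be the incidence matrix of any orientation, and put $Q=\mathcal Q\otimes I_m$. The kernel of $Q$ consists of the vectors with $N$ equal blocks. For a set $S$ of nodes, $Q_S$ consists of the block columns indexed by $S$. It is injective unless $S$ contains every node.

## II. A FINITE TRAVEL RESULT

Consider a system
$$\dot x=f(x,u),\qquad y=h(x)+Du,\tag{1}$$
with $u,y\in\mathbb R^m$, where $f$ is locally Lipschitz, $h$ is $C^1$ and $D=D^T$.

**Definition 1** ([5]): The system (1) is *NI* if there is a $C^1$ function $V\ge0$ such that
$$\dot V\le u^T\dot h-\epsilon\|\dot h\|^2\tag{2}$$
holds with $\epsilon=0$ for all states and inputs. It is *OSNI* if this holds with some $\epsilon>0$.

**Definition 2:** Let $0<\kappa\le1$. A plant is a *$\kappa$-integrator* if its trajectories satisfy, at almost every time,
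$$u^T\dot y\ge\kappa\|u\|\|\dot y\|,\qquad\text{and}\qquad\dot y=0\ \text{ if }u=0.\tag{3}$$

Every NI system with $m=1$, $D=0$ and $V\equiv0$ is a $1$-integrator. Indeed, (2) gives $u\dot y\ge0$, and continuity of $f$ in $u$ gives the second condition. Definition 2 also permits time variation and dead zones.

Plant $i$ has input $u_i$ and output $y_i$. As in [5], an OSNI controller with storage $V_k$ is placed on each edge $k$:
$$\dot\xi_k=f_k(\xi_k,e_k),\quad F_k=h_k(\xi_k)+D_ke_k,\quad e=Qy,\quad u=Q^TF.\tag{4}$$
In particular, $\sum_iu_i=0$. From now on, $f$ and $\Pi$ are the stacks of the $f_k$ and $h_k$, and $D=\operatorname{diag}\{D_k\}$. Put $z=(\xi,e)$ and
$$W_k=V_k(\xi_k)-e_k^Th_k(\xi_k)-\tfrac12e_k^TD_ke_k,\qquad W(z)=\sum_kW_k.\tag{5}$$
With $\epsilon$ the smallest of the OSNI constants, we have
$$\nabla_eW=-F,\qquad(\nabla_\xi W)^Tf\le-\epsilon\|\dot\Pi\|^2,\tag{6}$$
and therefore
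$$\dot W\le-\sum_iu_i^T\dot y_i-\epsilon\|\dot\Pi\|^2.\tag{7}$$

We call an OSNI controller *admissible* if it satisfies the following four assumptions.

**Assumption I:** $f_k(0,0)=0$, $h_k(0)=0$, and $W_k$ is positive definite and radially unbounded.

**Assumption II:** There is $\gamma_k>0$ such that every steady state satisfies $e_k^TF_k\le-\gamma_k\|e_k\|^2$. The only steady state with $e_k=0$ is $\xi_k=0$.

**Assumption III:** If $h_k(\xi_k)$ is constant, or zero, on a time interval, then so is $\xi_k$.

**Assumption IV:** If $\xi_k$ is constant, or zero, on a time interval, then so is $e_k$.

These are the controller hypotheses of [5, Theorem 2], with radial unboundedness and uniqueness of the unforced steady state added. The basic plants are
$$\dot y_i=\phi_i(u_i),\qquad\phi_i\text{ locally Lipschitz},\qquad s^T\phi_i(s)>0\ \text{ for }s\ne0.\tag{8}$$
They satisfy the plant hypotheses of that theorem. In particular, if $e$ is constant, then all $\phi_i(u_i)$ are equal. This gives $\sum_iu_i^T\phi_i(u_i)=0$, so $u=0$ and $F^Te=0$.

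The next lemma is the consensus result of [5] in the form that we need.

**Lemma 1:** For plants (8) and admissible controllers, every solution exists for all $t\ge0$, satisfies $z(t)\to0$, and has $\sum_i\int_0^\infty u_i^T\phi_i(u_i)\,dt\le W(z(0))$.

*Proof:* The variable $z$ obeys an autonomous equation. Boundedness and the integral bound follow from (7) and Assumption I. If $\dot W\equiv0$, then $u=0$, so $e$ is constant. By Assumption III, $\xi$ is constant too. Since $F^Te=u^Ty=0$, Assumption II gives $z=0$. LaSalle's principle completes the proof. ∎

**Definition 3:** An OSNI controller with $f_k(0,0)=0$, $h_k(0)=0$ and $V_k(0)=0$ is *regular* if:

- $f_k$ is $C^1$, and $h_k,V_k$ are $C^2$, near the origin;
- $\partial_{\xi_k}f_k(0,0)$ is Hurwitz;
- the Hessian of $W_k$ at the origin is positive definite.

The last condition implies $-D_k>0$.

We treat all the controllers together as one more agent, with index $0$. Let $\mathcal I=\{0,1,\dots,N\}$ and define
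$$a_0=\|\dot\xi\|,\quad s_0=\|\dot\Pi\|,\quad d_0=s_0^2,$$
$$a_i=\|u_i\|,\quad s_i=\|\dot y_i\|,\quad d_i=a_is_i\qquad(i\ge1).$$
For $B\subseteq\mathcal I$, the symbols $a_B,s_B,d_B$ denote sums over $B$, and $B^c=\mathcal I\setminus B$.

**Lemma 2:** Let the controllers be regular and the plants be $\kappa$-integrators. There are $\rho>0$ and $M\ge1$, depending only on the graph, the controllers and $\kappa$, with the following property. Along every solution with $\|z(0)\|\le\rho$, there are locally absolutely continuous functions $P$ and $R_B$, for nonempty $B\subseteq\mathcal I$, such that:

(a) $0\le P\le Ma_0$ and $\dot P\le-a_0+Ms_{\mathcal I}$;

(b) $a_B/M\le R_B\le Ma_B$, and a.e. on $\{a_B>0\}$,
$$\dot R_B\le-\frac{d_B}{MR_B}+Ms_{B^c};$$

(c) $s_B\le Ms_{B^c}$ a.e. on $\{a_B=0\}$.

If the controllers are linear with quadratic storage, one can take $\rho=\infty$.

*Proof:* Near the origin, $W\asymp\|z\|^2$. By (7), a small $\rho$ keeps $z$ in any prescribed neighbourhood of the origin.

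For (a), put $w=f(\xi,e)$, so that $\dot w=(\partial_\xi f)w+(\partial_ef)Q\dot y$. Choose a constant matrix $X>0$ with $(\partial_\xi f)^TX+X\partial_\xi f\le-I$ near the origin. Then
$$\tfrac{d}{dt}\sqrt{w^TXw}\le-c\|w\|+C\|\dot y\|.$$
This also holds a.e. where $w=0$, because an absolutely continuous function has zero derivative a.e. on its zero set. Take $P=c^{-1}\sqrt{w^TXw}$.

Next, let $S=B\setminus\{0\}$, let $\bar S$ be the set of remaining nodes, and put $L_S=-Q_S^TDQ_S$. By (4),
$$\dot u_S=-L_S\dot y_S+\eta_S,\qquad\|\eta_S\|\le C(s_0+s_{\bar S}).\tag{9}$$
On $\{a_B=0\}$ we have $\dot u_S=0$ a.e., and also $s_0=0$ if $0\in B$. If $S$ is a proper set of nodes, then $L_S$ is invertible and (9) gives (c). If $S$ contains every node, then $\dot y=0$ by (3), and (c) holds again.

For (b), suppose first that $0\notin B$. Set $R_B^2=\frac12u_S^TL_S^+u_S$. Since $u_S\in\operatorname{range}Q_S^T=\operatorname{range}L_S$, we have $R_B\asymp a_B$ and
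$$\tfrac{d}{dt}R_B^2=-u_S^T\dot y_S+u_S^TL_S^+\eta_S\le-\kappa d_B+CR_Bs_{B^c}.$$

Suppose now that $0\in B$. The implicit function theorem gives a steady state $\xi^*(e)$ with $\|f(\xi,e)\|\asymp\|\xi-\xi^*(e)\|$ near the origin. Substitute $\xi=\xi^*(e)+\tau v$ in $(\nabla_\xi W)^Tf\le0$, divide by $\tau$, and let $\tau\to0$ from both sides. Since $v$ is arbitrary and $\partial_\xi f$ is invertible, $\nabla_\xi W$ vanishes at $(\xi^*(e),e)$. The Hessian condition then gives
$$\|\nabla_\xi W\|\asymp\|\xi-\xi^*(e)\|\asymp a_0.$$

Extend $W$ from a small ball to a strongly convex $C^2$ function with bounded Hessian on the whole space. This is done by cutting off the difference between $W$ and its quadratic Taylor polynomial. Let $\mathcal X$ be the subspace of pairs $(\xi,e)$ with $e\in\operatorname{range}Q_S$. Let $z^*$ minimize the extended $W$ on $z+\mathcal X$, and set
$$R_B^2=W(z)-W(z^*).$$
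Both $R_B$ and $\|z-z^*\|$ are comparable to the norm of the projection of $\nabla W(z)$ onto $\mathcal X$. That norm is comparable to $\|\nabla_\xi W\|+\|Q_S^TF\|\asymp a_B$.

The minimizer $z^*$ is $C^1$ in $z$, and $\nabla W(z^*)\perp\mathcal X$. Thus the gradient of $R_B^2$ is $\nabla W(z)-\nabla W(z^*)$. Its norm is at most $CR_B$, so $R_B$ is Lipschitz in $z$. Split $\dot z$ into $(\dot\xi,Q_S\dot y_S)\in\mathcal X$ and $(0,Q_{\bar S}\dot y_{\bar S})$. By (3) and (6),
$$\tfrac{d}{dt}R_B^2\le-\epsilon d_0-\kappa d_S+CR_Bs_{B^c}.$$
This proves (b). In the linear-quadratic case, every estimate above is global. ∎

**Theorem 1:** Let the controllers be regular and let $0<\kappa\le1$. There are $\rho,C>0$, depending only on the graph, the controllers and $\kappa$, such that
$$\sum_{i=1}^N\int_0^t\|\dot y_i(\tau)\|\,d\tau\le C\|z(0)\|\tag{10}$$
for all $\kappa$-integrator plants, all solutions with $\|z(0)\|\le\rho$, and all $t$ in the interval of existence. If the controllers are linear with quadratic storage, (10) holds for every initial condition.

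*Proof:* We show by induction on $|B|$ that, for every $B\subseteq\mathcal I$, there is a locally absolutely continuous function $\Gamma_B$ with
$$a_B\le\Gamma_B\le Ca_B,\qquad\dot\Gamma_B\le-s_B+Cs_{B^c}.\tag{11}$$
Integrating the case $B=\mathcal I$ gives (10), since $a_{\mathcal I}\le C\|z\|$.

Take $\Gamma_\emptyset=0$. Let $B\neq\emptyset$, and enlarge the constant $M$ of Lemma 2 so that (11) holds with $C=M$ for all proper subsets of $B$. Put $\delta_j=(4M)^{j-|B|}$ for $0\le j<|B|$. Let $\iota=1$ if $0\in B$, and $\iota=0$ otherwise. For a constant $\Lambda\ge M$ to be chosen, define
$$G=\min_{T\subsetneq B}\big\{(\Lambda+1-\delta_{|T|})R_B+\Gamma_T\big\}+\frac{\iota P}{2M}.\tag{12}$$
Then $a_B\le G\le Ca_B$.

We claim that every minimizing set $T$ satisfies
$$a_b\ge\delta_0R_B\qquad\text{for all }b\in B\setminus T.\tag{13}$$
Write $\delta=\delta_{|T|}$. Comparison with the empty set gives $a_T\le\Gamma_T\le\delta R_B$. If $T\cup\{b\}=B$, then
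$$a_b\ge R_B/M-\delta R_B\ge3\delta R_B.$$
Otherwise, comparison with $T\cup\{b\}$ gives
$$M(a_T+a_b)\ge\Gamma_{T\cup\{b\}}\ge(4M-1)\delta R_B\ge3M\delta R_B,$$
so $a_b\ge2\delta R_B$. This proves (13).

At almost every time, a finite minimum of absolutely continuous functions has the same derivative as each minimizing branch. Hence, a.e. on $\{a_B>0\}$, Lemma 2 and the induction hypothesis give
$$\dot G\le-\frac{\Lambda d_{B\setminus T}}{MR_B}-\frac{\iota a_0}{2M}-s_T+Ms_{B\setminus T}+\tfrac12s_B+Cs_{B^c}.\tag{14}$$
For a plant $b\in B\setminus T$, (13) yields
$$\frac{\Lambda d_b}{MR_B}\ge\frac{\Lambda\delta_0}{M}s_b.$$
If $0\in B\setminus T$, then (13) and the arithmetic-geometric mean inequality yield
$$\frac{\Lambda s_0^2}{MR_B}+\frac{a_0}{2M}\ge\frac{\sqrt{2\Lambda\delta_0}}{M}s_0.$$
Choose $\Lambda$ so that both coefficients on the right are at least $M+1$. Then (14) becomes $\dot G\le-\frac12s_B+Cs_{B^c}$.

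On $\{a_B=0\}$ we have $\dot G=0$ a.e., so the same inequality follows from Lemma 2(c). Thus $\Gamma_B=2G$ satisfies (11). ∎

**Corollary 1:** Let the controllers be admissible and regular. Let the plants (8) be $\kappa$-integrators, which is automatic if $m=1$. From every initial condition, the outputs have finite total variation and converge to a common constant.

*Proof:* By Lemma 1, $z(t)\to0$. Apply Theorem 1 from a time at which $\|z\|\le\rho$. ∎

## III. CONSENSUS WITH ESCAPE TO INFINITY

We now allow all admissible controllers. In this section $m=1$, and the plants (8) satisfy
$$\phi_i(s)=\mu_is^{p_i}+O(|s|^{p_i+1})\quad\text{as }s\to0,\tag{15}$$
where $\mu_i>0$ and $p_1\ge\dots\ge p_N$ are odd positive integers. Every real-analytic $\phi_i$ in (8) has such an expansion. On bounded sets, $s\phi_i(s)\asymp|s|^{p_i+1}$. The condition for escape will be
$$N\ge3\qquad\text{and}\qquad1<p_1=p_2<2p_3.\tag{16}$$

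When $p_1=p_2=p$, put
$$Y=\frac{y_1}{\mu_1}+\frac{y_2}{\mu_2},\qquad H(a,b)=\frac{a^p+b^p}{a+b}.$$
The function $H$ is a homogeneous polynomial of degree $p-1$, positive away from the origin. Since $\sum_iu_i=0$, for bounded $u$ we have
$$\dot Y=-H(u_1,u_2)\sum_{i\ge3}u_i+O(\|u\|^{p+1}).\tag{17}$$

For the next two lemmas, assume (16) and write $p=p_1$, $q=p_3$. Let
$$\mathcal P=\{i:p_i=p\},\qquad\mathcal J=\{i\ge3:p_i=q\},\qquad\psi_i(v)=(v/\mu_i)^{1/p_i}.$$
For $w\in\mathbb R^N$, let $\beta(w)$ be the unique solution of
$$\sum_{i\in\mathcal P}\psi_i(w_i+\beta)=0.\tag{18}$$
This is the leading-order balance of the inputs when the velocities are small and prescribed up to a common term. Put $\hat v(w)=w+\beta(w)\mathbf 1$ and
$$\Psi(w)=-H\big(\psi_1(\hat v_1),\psi_2(\hat v_2)\big)\sum_{i\in\mathcal J}\psi_i(\hat v_i).$$
The function $\beta$ is continuous and homogeneous of degree one. Thus $\Psi$ is continuous and positively homogeneous of degree $\sigma=1-1/p+1/q$.

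We first find a periodic change of shape with nonzero net displacement.

**Lemma 3:** There is a smooth $2\pi$-periodic function $Z:\mathbb R\to\mathbb R^N$ such that
$$\Delta:=\int_0^{2\pi}\Psi(Z'(\theta))\,d\theta\ne0,\qquad(QZ(\theta))_k=\alpha_k\cos\vartheta_k(\theta)$$
for every edge $k$. Here $\alpha_k\neq0$, $\vartheta_k$ is smooth, and $\vartheta_k'>0$. The difference $\vartheta_k(\theta)-\theta$ is $2\pi$-periodic and vanishes near the multiples of $\pi$.

*Proof:* Choose distinct positive numbers $\lambda_2,\dots,\lambda_N$, and choose $\lambda_1<0$ so that $\beta(\lambda)=0$. Then $\beta$ and $\Psi$ are smooth near $\lambda$, and $\Psi(\lambda)<0$. We claim that $\zeta^T\nabla^2\Psi(\lambda)\zeta\ne0$ for some $\zeta$.

If $q<p$, take $\zeta=\lambda$. By homogeneity, the expression equals $\sigma(\sigma-1)\Psi(\lambda)\ne0$.

If $q=p$, then (18) gives $\Psi=\hat v_1/\mu_1+\hat v_2/\mu_2$, so $\nabla^2\Psi$ is a positive multiple of $\nabla^2\beta$. Take $\zeta\ne0$ supported on $\{2,3\}$ with $\psi_2'(\lambda_2)\zeta_2+\psi_3'(\lambda_3)\zeta_3=0$. Differentiating (18) along $\zeta$ gives $\zeta^T\nabla\beta(\lambda)=0$, and then
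$$\zeta^T\nabla^2\beta(\lambda)\zeta\sum_{i\in\mathcal P}\psi_i'(\lambda_i)=-\sum_{i=2,3}\psi_i''(\lambda_i)\zeta_i^2>0.$$
This proves the claim.

Let $\omega\not\equiv0$ be smooth and compactly supported in $(0,\pi)$, and extend it $2\pi$-periodically. Put $Z=-\lambda\cos\theta+\tau\zeta\omega(\theta)$. By homogeneity,
$$\frac{d^2\Delta}{d\tau^2}\Big|_{\tau=0}=\zeta^T\nabla^2\Psi(\lambda)\zeta\int_0^\pi(\sin\theta)^{\sigma-2}\omega'(\theta)^2\,d\theta\ne0.$$
Hence $\Delta\ne0$ for some arbitrarily small $\tau$.

Set $\alpha_k=-(Q\lambda)_k$, which is nonzero because the $\lambda_i$ are distinct. Define $\vartheta_k=\arccos((QZ)_k/\alpha_k)$ on $(0,\pi)$ and $\vartheta_k=\theta$ on $[\pi,2\pi]$, and extend by $\vartheta_k(\theta+2\pi)=\vartheta_k(\theta)+2\pi$. For small $\tau$, these functions are smooth and $C^1$-close to $\theta$, as required. ∎

We generate this motion by modifying the linear controller
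$$\dot\xi_k=f^0(\xi_k,e_k):=\begin{bmatrix}\xi_{k2}\\e_k-2\xi_{k1}-\xi_{k2}\end{bmatrix},\qquad F_k=\xi_{k1}-e_k.\tag{19}$$
Its storage is $V_k=\xi_{k1}^2+\frac12\xi_{k2}^2$, so $W_k=\frac12\|\xi_k\|^2+\frac12F_k^2$. Away from $\xi_k=0$, introduce coordinates $(r,\theta)$ by
$$\xi_k=\alpha_kr\big(\cos\vartheta_k(\theta),\,-\sin\vartheta_k(\theta)\big),\qquad r=\|\xi_k\|/|\alpha_k|.\tag{20}$$
Fix an integer $n\ge4q$ and consider the slowly decaying oscillator
$$\dot r=-r^{np+n-3}|\sin\theta|,\qquad\dot\theta=r^{np-1}.\tag{21}$$

**Lemma 4:** For each edge $k$ and every sufficiently small $r_*>0$, there is an admissible controller with globally Lipschitz $f_k$ and with the same output map, storage and steady states as (19), such that:

(a) its state obeys (21) when $0<r\le r_*$ and $|F_k|\le r^{n-1}$;

(b) $f_k=f^0$ when $\max\{r,|F_k|\}\ge2r_*$.

*Proof:* We drop the edge index, so subscripts denote components. For a vector field $f$, the OSNI inequality reads
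$$\xi^Tf+Ff_1\le-\epsilon f_1^2.\tag{22}$$
The field $f^0$ satisfies it with $\epsilon=1$.

Let $g(\xi)$ be the field (21) in the coordinates (20), with $g(0)=0$. Since $|\xi_2|\asymp r|\sin\theta|$, differentiation of (20) gives
$$g_1=r^{np-1}\xi_2\big(\vartheta'(\theta)+O(r^{n-3})\big),\qquad\xi^Tg=-\alpha^2r^{np+n-2}|\sin\theta|.$$
If $|F|\le2r^{n-1}$ and $r\le1$, then
$$|Fg_1|+g_1^2\le Cr^{np+n-1}|\sin\theta|.$$
Choose $r_*$ small. On the set $\{0<r\le2r_*,\ |F|\le2r^{n-1}\}$, the field $g$ then satisfies (22) with $\epsilon=1$, the component $g_1$ has the sign of $\xi_2$, and $|F|<\|\xi\|$. We also require $(2r_*)^{n-1}\le r_*$.

With $\chi_0(s)=\min\{1,(2-s)_+\}$, define
$$\chi=\chi_0(|F|/r^{n-1})\,\chi_0(r/r_*),$$
$$\tilde\chi=\min\Big\{1,\ \frac{(|F|-r^{n-1})_++(r-r_*)_+}{r_*}\Big\},$$
and set $\chi=0$ when $r=0$. The controller is
$$f=\chi g+\tilde\chi f^0.$$
Properties (a) and (b) follow from these definitions. Also, $\chi+\tilde\chi>0$ except at $(\xi,e)=0$.

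For $0<r\le2r_*$, we have $\|g\|=O(r^{np})$, and the local Lipschitz constants of $g$ and $\chi$ are $O(r^{np-1})$ and $O(r^{1-n})$. Thus $\chi g$ is continuous and has a bounded local Lipschitz constant off the line $\xi=0$, so it is globally Lipschitz. The term $\tilde\chi f^0$ is locally Lipschitz and is linear outside a bounded set. Hence $f$ is globally Lipschitz. Moreover,
$$\xi^Tf+Ff_1\le-\chi g_1^2-\tilde\chi(f_1^0)^2\le-\tfrac12f_1^2.$$
The controller is therefore OSNI, and Assumption I holds.

For every input, $f_1$ has the sign of $\xi_2$. If $\xi_1$ is constant on an interval, it follows that $\xi_2=0$ there. This proves Assumption III.

On $\xi_2=0$ we have
$$f_2=-\chi r^{np-1}\xi_1-\tilde\chi(\xi_1+F).$$
Where $\chi>0$, the numbers $\xi_1$ and $\xi_1+F$ have the same nonzero sign. Hence $f_2=0$ exactly when $\xi_1+F=0$. The steady states are thus $\xi=(e/2,0)$, with $F=-e/2$, as for (19). This proves Assumptions II and IV. ∎

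**Theorem 2:** Consider scalar plants (8), (15) on any undirected connected graph.

(i) If (16) fails, the outputs converge to a common constant for all admissible controllers and all initial conditions.

(ii) If (16) holds, there are admissible, globally Lipschitz controllers for which some solutions with arbitrarily small $\|z(0)\|$ satisfy
$$z(t)\to0\qquad\text{and}\qquad|y_i(t)|\to\infty\quad\text{for all }i.$$
These controllers can be chosen to have the storage and steady states of (19), and to coincide with (19) outside any prescribed neighbourhood of the origin.

*Proof:* (i) By Lemma 1, $u_i$ is bounded and belongs to $L^{p_i+1}$. It therefore belongs to $L^a$ for every $a\ge p_i+1$. Since $Qy\to0$, it suffices to find a weighted average of the outputs with an integrable derivative. There are three cases.

- If $p_1=1$, then $\sum_i\dot y_i/\mu_i=O(\|u\|^2)$ is integrable.
- If $p_1>p_2$, then $u_1=-\sum_{i\ge2}u_i\in L^{p_1}$, so $\dot y_1$ is integrable.
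- If $p_1=p_2=p>1$, the error term in (17) is integrable, which settles $N=2$. For $N\ge3$, failure of (16) and oddness of $p$ give $(p+1)/2\ge p_3+1$. Thus $\sum_{i\ge3}u_i\in L^{(p+1)/2}$, while $H(u_1,u_2)\in L^{(p+1)/(p-1)}$. Hölder's inequality shows that $\dot Y$ is integrable.

(ii) We use the controllers of Lemma 4 and proceed in three steps.

*Step 1: A solution on which all controllers follow (21).* Let $(r,\theta)$ solve (21) from $(r_0,0)$, where $0<r_0\le r_*$. Then $d(r^{3-n})/d\theta=(n-3)|\sin\theta|$. Thus $\theta$ reaches each value $2\pi j$ at a finite time $t_j$, and $r_j=r(t_j)$ satisfies
$$r_j^{3-n}=r_0^{3-n}+4(n-3)j,\qquad t_{j+1}-t_j\asymp r_j^{1-np}.\tag{23}$$
In particular, $r/r_j\to1$ uniformly on $[t_{j-1},t_{j+1}]$.

Put $x=rZ(\theta)$. Its derivative is locally Lipschitz, and
$$\dot x=r^{np}\big(Z'-r^{n-3}|\sin\theta|Z\big),\qquad\|\ddot x\|\le Cr^{2np-1}.\tag{24}$$
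Let $y$ solve (8) with $u=Q^TF$, $F=Q(x-y)$ and $y(0)=x(0)$. Then $\|u\|\asymp\|F\|$ and
$$\tfrac12\tfrac{d}{dt}\|F\|^2=u^T\dot x-\sum_iu_i\phi_i(u_i).\tag{25}$$
For $0<\|F\|\le1$, this gives
$$\tfrac{d}{dt}\|F\|\le Cr^{np}-c\|F\|^p,$$
with constants independent of $r_0$. Fix $K$ with $cK^p\ge C+1$.

For small $r_0$, at any time when $\|F\|=Kr^n$ we would have
$$\tfrac{d}{dt}\|F\|\le-r^{np}<-Knr^{np+2n-4}\le\tfrac{d}{dt}(Kr^n).$$
Since $F(0)=0$, there can be no first such time. Taking also $Kr_0\le1$, we obtain
$$\|F\|\le Kr^n\le r^{n-1}\qquad(t\ge0).\tag{26}$$
Define the controller states by (20). Lemma 3 gives $\Pi=Qx$. By (26) and Lemma 4(a), we have constructed a solution of the closed loop (4). It satisfies $\|z(t)\|=O(r(t))$.

*Step 2: The velocities follow the prescribed change of shape.* Integrating (25) and using (23), (24) and (26) gives
$$\int_{t_{j-1}}^{t_j}\sum_iu_i\phi_i(u_i)\,dt\le Cr_j^{n+1}.$$
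Let $\Phi(u)=\sum_i\int_0^{u_i}\phi_i(s)\,ds$. We have $0\le\Phi(u)\le C\sum_iu_i\phi_i(u_i)$. Hence $\Phi(u(t_j'))\le Cr_j^{np+n}$ at some time $t_j'\in[t_{j-1},t_j]$.

Since $\dot u=Q^TQ(\dot x-\dot y)$,
$$\tfrac{d}{dt}\big(\dot x^Tu-\Phi(u)\big)=\ddot x^Tu+\|\dot F\|^2.$$
Integration from $t_j'$ to $t_{j+1}$ yields
$$\int_{t_j}^{t_{j+1}}\|\dot F\|^2dt\le Cr_j^{np+n}.\tag{27}$$

Parametrize $[t_j,t_{j+1}]$ by the phase in $[0,2\pi]$, and put $v^j=\dot y/r^{np}$ there. By (21) and (27), the squared $L^2(0,2\pi)$ norm of $\dot F/r^{np}$ is $O(r_j^{n-1})$. By (24), we can therefore write
$$v^j=w^j+\beta^j\mathbf 1,\qquad w^j\to Z'\ \text{ in }L^2(0,2\pi).$$
For $i\in\mathcal P$, (26) shows that $v_i^j$ is uniformly bounded. Since $\beta^j=v_1^j-w_1^j$, the sequence $v^j$ is bounded in $L^2$. Also, (15) and (26) give
$$u_i=r^{np/p_i}\psi_i(v_i^j)\big(1+O(r^n)\big).\tag{28}$$

Every subsequence has a further subsequence along which $w^j\to Z'$ a.e. At a phase where this convergence holds, $\beta^j$ is bounded. Divide $\sum_iu_i=0$ by $r^n$ and use (28). The terms outside $\mathcal P$ tend to zero, so every limit point of $\beta^j$ solves (18) with $w=Z'$. Hence $v^j\to\hat v(Z')$ a.e. along this subsequence. It follows that the whole sequence converges to $\hat v(Z')$ in measure.

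*Step 3: The displacements are not summable.* Substitute (28) in (17) and divide by $r^{np\sigma}$. The error term becomes $O(r^{n(2-p/q)})$, which tends to zero because $p<2q$. Thus $r^{-np\sigma}\dot Y$, as a function of the phase in period $j$, converges in measure to $\Psi(Z')$.

These functions are bounded in $L^2$, because $v_1^j,v_2^j$ are uniformly bounded and $|\psi_i(v)|\le C(1+|v|)$. By Vitali's theorem, they converge in $L^1$. Since $dt=r^{1-np}d\theta$,
$$Y(t_{j+1})-Y(t_j)=r_j^\nu\big(\Delta+o(1)\big),\qquad\nu=1+n\Big(\frac pq-1\Big).\tag{29}$$
The variation of $Y$ within period $j$ is $O(r_j^\nu)$, which tends to zero.

Finally, $2q-p\ge1$ and $n\ge4q$ give $\nu\le n-3$. By (23), $r_j^\nu\asymp j^{-\nu/(n-3)}$, so $\sum_jr_j^\nu=\infty$. Since $\Delta\ne0$, we conclude that $|Y(t)|\to\infty$. As $Qy\to0$, every output diverges. ∎

When the three largest orders coincide, the construction also gives the best possible growth exponent.

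**Corollary 2:** In Theorem 2, suppose that $p_1=p_2=p_3=p\ge3$. Under admissible controllers, every solution satisfies $|y_i(t)|=O(t^{1/(p+1)})$ as $t\to\infty$. For every $b<1/(p+1)$, there are admissible controllers and a solution with $|y_i(t)|/t^b\to\infty$.

*Proof:* The upper bound follows from $|\dot y_1|\le C|u_1|^p$, $u_1\in L^{p+1}$, Hölder's inequality and consensus. In the construction above, $\nu=1$. Equations (23) and (29) give, for large $j$,
$$|Y(t_j)|\asymp j^{\frac{n-4}{n-3}},\qquad t_j\asymp j^{\frac{np+n-4}{n-3}}.$$
Thus $|y_i(t)|\asymp t^{(n-4)/(np+n-4)}$ for large $t$. This exponent tends to $1/(p+1)$ as $n\to\infty$. ∎

## IV. ILLUSTRATIVE EXAMPLES

The example in [5] has four plants $\dot y_i=\mu_iu_i^3$ and controllers
$$\dot\xi_k=-A_k\xi_k-B_k\xi_k^3+e_k,\qquad F_k=\xi_k-e_k,$$
with $A_k>1$ and $B_k>0$. Here
$$W_k=\tfrac12(A_k-1)\xi_k^2+\tfrac14B_k\xi_k^4+\tfrac12F_k^2.$$
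These controllers are admissible and regular. By Corollary 1, the limit trajectory is a constant for every initial condition. This remains true if the cubic maps are replaced by any scalar maps satisfying (8).

The same four plants satisfy (16). With other admissible controllers on the same graph, they reach consensus while escaping faster than $t^b$, for any prescribed $b<1/4$.

The dependence on the orders is not monotone. Three plants of orders $(3,3,3)$ or $(5,5,3)$ can escape, whereas plants of orders $(3,3,1)$, $(5,3,3)$ or $(7,7,3)$ cannot.

The last example shows that the angle condition cannot be omitted for vector outputs. Let $N=m=2$, let $\Omega$ be rotation through a right angle, and take
$$\dot y_1=\|u_1\|^2u_1+\Omega u_1,\qquad\dot y_2=\|u_2\|^2u_2-\Omega u_2.$$
Both plants satisfy (8). Connect them by the controller
$$\dot\xi=-2\xi+e,\qquad F=\xi-e,\qquad e=y_1-y_2,$$
which is admissible and regular with storage $\|\xi\|^2$. Since $u_1=-u_2=F$,
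$$\dot e=2\|F\|^2F,\qquad\tfrac{d}{dt}\,\tfrac12(y_1+y_2)=\Omega F.$$
For a unit vector $v$, there are solutions with $\xi=av$, $F=-bv$ and $e=(a+b)v$, where
$$\dot a=b-a,\qquad\dot b=a-b-2b^3.$$
Start with $a,b>0$. Both remain positive, and
$$\frac{d}{dt}\frac1{a+b}=\frac{2b^3}{(a+b)^2}\le2b.$$
Lemma 1 gives $a+b\to0$, so $\int_0^\infty b\,dt=\infty$. The plants reach consensus while their midpoint goes to infinity in the direction $-\Omega v$.

## V. CONCLUSION

Output feedback consensus of nonlinear NI integrators does not by itself imply bounded outputs. Regular controllers give a bound on total travel near consensus that is uniform over all scalar plants with zero storage, and over vector plants with a fixed angle bound. For scalar integrators of finite order and arbitrary admissible controllers, escape is possible exactly when $N\ge3$ and $1<p_1=p_2<2p_3$. Escape cannot be detected from the storage functions or the steady states, since these can be identical to those of a regular linear controller.

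The controllers constructed here are only required to be Lipschitz, and the escaping solutions start with synchronized controller phases. We have not determined whether escape can occur with analytic controllers for scalar plants, or whether the escaping scalar solutions can fill an open set of initial conditions. Plants with nonzero storage are also outside the scope of the results.
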